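# Loitering in Periodic non-FIFO Graphs Is Decidable Exactly over Number Fields of Degree at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that cannot hover must pass time by travelling around cycles. We ask whether it can do so forever in a graph whose edge travel times are piecewise constant, repeat with one common period, and may be infinite. Our main result is that, for inputs in a fixed real number field, this loitering problem is decidable if and only if the field has degree at most two. In every higher degree it is undecidable even when each edge has a single finite travel time and all edges are open during the same half of the period. The proof builds a graph that, when time is magnified, reproduces itself with one step of a computation carried out. The same threshold holds for deciding whether the value iteration of Lee, Yoo, Anstee and Fitch, which starts from zero, converges in finitely many rounds on a periodic graph. Started from infinity it always does, for arbitrary real data with half-open pieces.

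## I. Introduction

An underwater glider in a strong current cannot stop and wait for better conditions. Lee, Yoo, Anstee and Fitch [1] model such a vehicle by a graph with piecewise-constant edge times, in which waiting is forbidden and a later departure may arrive earlier (the non-FIFO case). They observe that cycles take over the role of waiting, and they compute travel policies by value iteration. Their convergence argument uses the fact that edge times stop changing after a last breakpoint.

Tides have no last breakpoint. They repeat, and at some phases they close a passage altogether. A cycle that is available now may therefore be closed when the vehicle returns to it. Can cycles then replace waiting for arbitrarily long? We call this the *loitering problem*.

With one common period, the problem looks too simple to be undecidable. The vehicle's only continuous state is the phase of the tide. This number is never reset or scaled, and an edge merely adds a constant to it. For rational data only finitely many phases occur. Travel times derived from Euclidean lengths, however, are usually irrational.

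In this paper, we settle the problem over every real number field $\mathbb K$. Loitering is decidable if $[\mathbb K:\mathbb Q]\le2$ and undecidable otherwise (Theorems 1 and 2). For example, it is decidable over $\mathbb Q(\sqrt2)$, but not over $\mathbb Q(\sqrt[3]2)$ or $\mathbb Q(\sqrt2,\sqrt3)$.

We then return to planning. With one period and the half-open pieces of [1], value iteration started from infinity converges in finitely many rounds for all real data (Theorem 3). The algorithm of [1] starts from zero instead, and its convergence on periodic input has the same decidability threshold as loitering (Theorem 4). Thus, for algebraic data in this model, a fastest route to a goal can always be computed, although no algorithm can tell whether the vehicle can avoid being stranded.

### A. Related work

Shortest paths with forbidden waiting go back to Orda and Rom [2] and are NP-hard without FIFO; see Zeitz [3]. Casteigts *et al.* [4] obtain every computable language from journeys without waiting, but they allow arbitrary computable edge schedules.

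For rational data, our model is a form of bounded one-counter automaton. Bouyer *et al.* [5] study infinite runs of these automata, and Fearnley and Jurdziński [6] prove that reachability is PSPACE-complete.

The closest undecidability results we know concern timed automata. Miller [7] treats algebraic constants, using several resettable clocks. Tan and Wang [8] need only two clocks, but ask whether *some* integer values of two parameters permit reachability; each fixed valuation is decidable. Our constants are given, and there is a single phase.

The closest dynamical result is due to Boshernitzan and Kornfeld [9]. They show that the iterated images of a deterministic interval translation map stabilise when its data have rational rank at most two, and they give a self-similar counterexample of rank three. We show that with nondeterministic choice, decidability is lost at the same rank.

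Our magnification is a first-return construction in the tradition of Rauzy [10] and [9]. Using one description both to build and to be copied is von Neumann's idea [11], and simulation across scales is familiar from fixed-point tilings [12]. Storing counters as exponents is standard for hybrid systems. Theorem 2 applies Semënov's theorem in the manner of Berthé *et al.* [13]. Theorem 3 has a known finite-state analogue [14], and its proof adapts the endpoint arguments used for interval exchanges [15].

## II. Background and Problem Formulation

### A. Periodic time-dependent directed graph

A *periodic graph* is a finite directed graph $(S,E)$ with a period $P>0$ and a $P$-periodic *edge time* $C_{ss'}:\mathbb R\to(0,\infty]$ for each edge. Each edge time is constant on finitely many *pieces* $(a,b]$ per period. An edge is *closed* when its time is $\infty$. Periodicity and recurring closures are our two extensions of [1].

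A *configuration* is a pair $(s,t)$. If $C_{ss'}(t)<\infty$, a *transition* leads from it to $(s',t+C_{ss'}(t))$. A *path* is a sequence of transitions. There is no waiting.

### B. Travel time and value iteration

Given goal states $S_g$, let $T^*_s(t)$ be the least duration of a path from $(s,t)$ to a goal, or $\infty$ if there is none. The iteration of [1] keeps $T^k_s=0$ at goals and elsewhere sets

$$T^{k+1}_s(t)=\min_{s'}\big[C_{ss'}(t)+T^k_{s'}(t+C_{ss'}(t))\big].\tag{1}$$

The minimum is over open edges, and $\min\emptyset=\infty$. The *zero start*, used in [1], is $T^0=0$. The *infinite start* is $T^0_s=\infty$ for $s\notin S_g$. The iteration *converges* if $T^{k+1}=T^k$ everywhere for some finite $k$.

### C. Problem formulation

Fix a number field $\mathbb K\subset\mathbb R$. An instance is *over $\mathbb K$* if all its finite numerical data lie in $\mathbb K$.

**Problem 1 (Loitering).** Given a periodic graph and a configuration over $\mathbb K$, decide whether an infinite path starts there.

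**Problem 2 (Convergence).** Given a periodic graph over $\mathbb K$ and goal states, decide whether (1) converges from the zero start.

By König's lemma, an infinite path exists exactly when arbitrarily long finite paths start at the given configuration. Problem 1 is therefore in $\Pi^0_1$, the class of complements of recursively enumerable problems.

## III. Shift Graph Representation

### A. Definition of shift graph

A *shift graph* $H$ has finitely many edges $(u,c,v)$, each with a *shift* $c\in(-1,1)$. A *step* takes $(u,x)$ to $(v,x+c)$, provided that both *phases* $x$ and $x+c$ lie in $(0,1]$. A *run* is a sequence of steps.

We turn $H$ into a periodic graph with $P=2$ by giving each edge the time

$$C(t)=\begin{cases}2+c&\text{if }t\in(0,1]+2\mathbb Z,\\ \infty&\text{otherwise.}\end{cases}\tag{2}$$

Since $-1<x+c<2$, the vehicle can continue after an edge only if $x+c\in(0,1]$. Paths are therefore runs, possibly followed by one last transition that strands the vehicle. Parallel edges can be removed by following each edge with a new vertex and an edge of shift $0$.

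### B. Magnification

Fix $0<\theta<1/2$. Call $H$ *normal* if every vertex has a loop of shift $\theta-1$, called its *reset*, and all other shifts are positive. A *walk* is a sequence of consecutive positive edges, and its *weight* is the sum of their shifts.

The *magnification* $\mathcal R(H)$ has the same vertices as $H$. For every walk from $u$ to $v$ of weight $w\in(1-2\theta,1)$, it has the edge

$$\Big(u,\ 1+\frac{w-1}{\theta},\ v\Big).\tag{3}$$

The condition on $w$ says exactly that this shift lies in $(-1,1)$.

**Lemma 1 (Magnification).** *Let $H$ be normal.*

1. *$\mathcal R(H)$ has a step from $(u,x)$ to $(v,x')$, where $x,x'\in(0,1]$, if and only if $H$ has a run from $(u,\theta x)$ to $(v,\theta x')$ consisting of a walk and then one reset.*
2. *If $\mathcal R(H)$ has a run of $m$ steps from $(u,1)$, then $H$ has a longer run from $(u,1)$.*
3. *If the runs of $\mathcal R(H)$ have bounded length, so do those of $H$.*

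*Proof.* Phases increase along a walk. Hence a walk of weight $w$ followed by a reset is a run from phase $\theta x$ exactly when $1-\theta<\theta x+w\le1$. It ends at phase $\theta x'$ with $x'=x+1+(w-1)/\theta$, and the condition reads $x'\in(0,1]$. This proves the first claim.

The second follows because a reset takes $(u,1)$ to $(u,\theta)$. For the third, every reset ends in $(0,\theta]$, so the first claim bounds the number of resets in a run. The least positive shift bounds the number of consecutive positive steps. ∎

**Example 1 (Calculation).** Take one vertex with $\theta=0.1$ and one positive loop of shift $0.19$. The only walk weight in $(0.8,1)$ is $0.95$, so $\mathcal R(H)$ is a single loop of shift $0.5$. Its runs are bounded, and the vehicle cannot loiter in $H$.

## IV. Self-Reproducing Graphs for the Loitering Problem

In this section $d=[\mathbb K:\mathbb Q]\ge3$ and $M$ is a deterministic two-counter machine. We construct a graph whose successive magnifications remain normal until $M$ halts. The computation is stored in small perturbations of the shifts, which we first describe as registers.

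### A. Register systems

Fix $\theta$, a positive integer $\Lambda$, and a finite set $\mathcal A$ of nonnegative integer *multipliers* containing $0$. A *register system* has a set $D$ of *data registers*, a nonempty set $Z$ of *product registers*, and a permutation $\sigma$ of $Z$. Each register has finitely many *rules*. A rule is a linear form

$$f(y)=A\,y_z+y_{b_1}+\dots+y_{b_m},\qquad A\in\mathcal A,\quad z\in Z,\quad b_i\in D,\quad m\le\Lambda.$$

Operands may repeat. Every rule of the product register $\sigma z$ must use $z$ in its first term.

A state $y\in\mathbb K^{D\cup Z}$ is *small* if $|y_b|\le\Lambda\theta$ on $D$ and $|y_z|\le\Lambda\theta^2$ on $Z$. For small states, write $y\to y'$ if the following holds for every register $a$:

- at least one rule of $a$ satisfies $f(y)/\theta=y'_a$;
- every rule of $a$ that does not has $|f(y)/\theta|\ge2$.

Each step divides by $\theta$, so a stored value must be multiplied by $\theta$ again and again to stay small. The next lemma does this with multipliers much smaller than $1/\theta$.

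**Lemma 2 (Simulation).** *There is a $\Lambda$ such that, for every sufficiently large integer $X$ and $N=X^3$, there are $\theta\in\mathbb K$ and $\mathcal A\subseteq\{0,\dots,N\}$ with*

$$0<\theta\le\Lambda X^{-4},\qquad|\mathcal A|\le\Lambda,$$

*and the following property. For every finite $U\subset\mathbb K\cap[-1,1]$, there is a register system with at most $\Lambda(|U|+1)$ registers and a sequence $y^0\to y^1\to\cdots$ in which:*

1. *for each $\kappa\in U$, some data register always holds $\theta\kappa$;*
2. *a data register* stop *always holds $0$ or $\theta$, and holds $\theta$ at some time if and only if $M$ halts.*

*All these objects, and the threshold for $X$, are computable.*

*Proof.* Implied constants depend only on $\mathbb K$ and the program of $M$, and are computable. We take $\Lambda$ larger than all of them.

*Choice of $\theta$.* Write $\mathbb K=\mathbb Q(\xi)$ with $\xi$ an algebraic integer. Since $d\ge3$, the numbers $n_0+n_1\xi+n_2\xi^2$ with integers $0\le n_i\le X^2$ are distinct. More than $X^6$ of them lie in an interval of length $O(X^2)$. Two therefore differ by some $\theta$ with $0<\theta=O(X^{-4})$.

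Let $\Omega=\{\pm\xi^i:0\le i<d\}$. In the basis $(\xi^i)$, multiplication by $\theta$ has an integer matrix with entries $O(X^2)$. For $e\in\{11,12,13\}$ and $\omega\in\Omega$, the coordinates of $\theta^e\omega$ are thus $O(X^{26})$, which is less than $N^9=X^{27}$. Expanding their absolute values in base $N$ gives

$$\theta^e\omega=\text{a sum of at most }9d\text{ terms }A_1\cdots A_9\,\omega',\qquad\omega'\in\Omega.\tag{4}$$

Each factor $A_i$ is a digit, $1$ or $N$. Let $\mathcal A$ consist of $0$ and these $O(1)$ factors.

*Multiplication.* A *bundle of value $v$* is a family of data registers holding $\omega v$, for $\omega\in\Omega$. Suppose $v=O(\theta^{21})$. We show how to produce a bundle of value $\theta^{e-11}v$ in eleven steps.

For each term of (4), take nine new product registers $z_1,\dots,z_9$, permuted cyclically by $\sigma$ in this order.

- The rule of $z_1$ is $0\cdot y_{z_9}$ plus the input register holding $\omega'v$.
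- The rule of $z_{i+1}$ is $A_iy_{z_i}$, for $1\le i\le 8$.
- A new data register has the rule $A_9y_{z_9}$.

After ten steps, the last register holds $\theta^{-10}A_1\cdots A_9\omega'v$. The eleventh step adds these terms and yields $\theta^{e-11}\omega v$. Since $N\le1/\theta$, the product registers hold $O(\theta^4)$ and the data registers hold $O(\theta^2)$.

We call this circuit a *refresher*, with factor $1$, $\theta$ or $\theta^2$. A *delay* is a data register whose rule is a single data operand. It divides that operand by $\theta$.

*Layers.* We arrange all registers in layers $0,\dots,22$, with layer $23$ identified with layer $0$. Each layer reads the preceding layer and the constants constructed next.

*Constants.* Add $\pm1,\theta,\theta^2,\theta^{23}$ to $U$. For each $\kappa\in U$, put a bundle of value $\theta^{21}\kappa$ in layer $0$. Two refreshers, with factors $\theta$ and $1$, give $\theta^{22}\kappa$ in layer $22$. One delay per component restores the original bundle. A side branch of twenty delays from the component $\omega=1$ gives $\theta\kappa$. Initialised with these values, these registers never change.

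*Configurations.* Number the states of $M$ by nonnegative integers, and make halting absorbing. A machine configuration $(q,m_1,m_2)$ is stored in layer $0$ as a data register $\theta^{23}q$ and two bundles of values $\theta^{21+m_i}$.

Let $e_i=1$ if $m_i>0$, and $e_i=0$ otherwise. The *case* $\tau=4q+2e_1+e_2$ determines the next state $q(\tau)$ and the counter changes $\delta_i(\tau)\in\{-1,0,1\}$. A zero counter is never decremented.

Delays bring $\theta q$ to layer $22$. Pairs of refreshers bring bundles of values $\theta^{22+m_i+\delta}$ to layer $22$, for all three $\delta\in\{-1,0,1\}$.

*Zero tests.* Delays bring $\pm\theta^{1+m_i}$ to layer $20$. In layer $21$, use two data registers with two rules each:

$$\{\,4\theta^{1+m_i}+\theta^3,\ \ 4\theta^{1+m_i}-4\theta\,\},\qquad\{\,-4\theta^{1+m_i},\ \ -4\theta^{1+m_i}+4\theta\,\}.$$

Here a rule is written as the sum of its operands' values. If $m_i=0$, the first rules are discarded as too large, and both registers receive $0$. If $m_i>0$, the second rules are discarded, and the registers receive $4\theta^{m_i}+\theta^2$ and $-4\theta^{m_i}$. Both values are $O(\theta)$. In either case, a rule adding the two registers puts exactly $\theta e_i$ in layer $22$.

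*Branching.* For each possible case $\tau$, the quantity

$$\gamma_\tau=3(4\theta q+2\theta e_1+\theta e_2-\tau\theta)$$

is a sum of $O(1)$ available operands. It vanishes for the true case and has absolute value at least $3\theta$ for every other case. Give the counter components, the state register and *stop* in layer $23$ one rule for each $\tau$, respectively

$$\gamma_\tau+\omega\theta^{22+m_i+\delta_i(\tau)},\qquad\gamma_\tau+q(\tau)\theta^{24},\qquad\gamma_\tau+\theta^2\,\mathbf 1[q(\tau)\text{ is halting}].$$

The terms added to $\gamma_\tau$ have absolute value at most $\theta$, so the false cases are discarded. The true case produces the next configuration and the required value of *stop*.

Finally, initialise every layer with the values computed from the initial configuration, and set *stop* to $0$. By induction, layer $i$ at time $k$ holds the values computed from configuration number $\lceil(k-i)/23\rceil$. All states are small. Each constant uses $O(1)$ registers, and so does the machine. ∎

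### B. Graph construction

The graph will assemble each new edge from $r$ old edges, one from each of $r$ *slots*, selected by an *instruction loop*. Within a slot, an edge is selected by an *address* in $\{0,\dots,n-1\}$.

**Parameters.** With $\Lambda$ from Lemma 2, choose an integer $\lambda$ so large that

$$r=2\lambda+\Lambda+6,\qquad L=4\big(3+\Lambda+r(\lambda+2)\big),\qquad n=2^\lambda$$

satisfy $n>2\Lambda(L+1)$. This is possible because $L=O(\lambda^2)$. Put $\beta=16r(n+r)$ and $B=\beta^{r+1}$.

Only now choose $X$, and with it $N$, $\theta$ and $\mathcal A$. Put $Q=8rNB-1$. As $X\to\infty$,

$$Q\theta\le8rB\Lambda/X\longrightarrow0.\tag{5}$$

We take $X$ large enough for Lemma 2 and for $Q\theta<1/(20r\Lambda)$.

**Codes.** Let $\mu=(r-1,0,\dots,0)$ and $\nu=(0,1,\dots,1)$. For slot $j\in\{1,\dots,r\}$ and address $a$, define

$$g_{j,a}=2NB+(n+a)\beta^j+\mu_j,\qquad h_{j,a}=2NB+(n+a)\beta^j+\nu_j.$$

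Let $U$ consist of $\pm\kappa$ and $\pm\theta\kappa$, where $\kappa$ ranges over

$$0,\quad1,\quad\frac BQ,\quad\frac{AB}Q,\quad\frac{g_{j,0}}Q,\quad\frac{h_{j,0}}Q,\quad\frac{2^i\beta^j}Q\qquad(A\in\mathcal A,\ 1\le j\le r,\ 0\le i<\lambda).$$

Then $|U|\le L$. Take the register system that Lemma 2 gives for $U$.

**Vertices.** There is a centre $o$ and a pair $z^0,z^1$ for each $z\in Z$. Superscripts are read modulo $2$. Extend $\sigma$ by $\sigma o=o$ and $\sigma(z^i)=(\sigma z)^i$. By the choice of $n$, the vertices, the multipliers and the data registers can each be given distinct addresses. In subscripts, we write an object for its address.

**Edges.** For a small state $y$, the graph $H(y)$ has a reset at each vertex and the edges below. Each has an integer *code*, which is used only in the analysis.

| Edge | Endpoints | Code | Shift |
|---|---|---|---|
| shuttle, $z\in Z$ | $z^0\to z^1$ and $z^1\to z^0$ | $B$ | code$/Q+y_z$ |
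| work, slot 1, any vertex $u$ | $u\to o$ | $h_{1,u}$ | code$/Q$ |
| work, slot 2, any vertex $v$ | $o\to v$ | $h_{2,v}$ | code$/Q$ |
| work, slot 3, $A\in\mathcal A$ | loop at $o$ | $h_{3,A}-AB$ | code$/Q$ |
| work, slot $j\ge4$, $b\in D$ (*data loop*) | loop at $o$ | $h_{j,b}$ | code$/Q+y_b$ |
| copy, any slot $j$ and address $a$ | loop at $o$ | $g_{j,a}$ | $(1-\theta)\,$code$/Q$ |
| instruction $(a_1,\dots,a_r)\in\Pi$ | loop at $o$ | $Q-\sum_jg_{j,a_j}$ | code$/Q$ |

Work and copy codes lie in $[NB,3NB]$, and instruction codes lie in $(Q/2,Q)$. Each shift differs from code$/Q$ by at most $\Lambda\theta<1/(2Q)$. Hence all shifts in the table lie in $(0,1)$, and $H(y)$ is normal.

**Instructions.** It remains to define $\Pi$. The *fixed part* $c$ of an edge is its shift with $y$ replaced by $0$. For every edge other than an instruction loop, including the resets, $c-1$ is a sum of at most $2\lambda+3$ elements of $U$. For a work or copy edge, this follows by expanding its address in binary. So at most $2\lambda+3$ constant registers add up to $\theta(c-1)$.

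For a form $f$ with multiplier $A$, let $\langle u,v;c,f\rangle$ be the following instruction. Its first three addresses are $u,v,A$. Its other $r-3$ addresses list those constant registers and the data operands of $f$, padded with the register that holds $0$. The set $\Pi$ consists of:

- **(I1)** $\langle\sigma^{-1}u,\sigma^{-1}v;c,0\rangle$, for each copy loop and each work edge in slots 1–3, with endpoints $u,v$ and shift $c$;
- **(I2)** $\langle z^A,z^0;c,f\rangle$, for each data loop, with fixed part $c$, and each rule $f=Ay_z+\cdots$ of its register;
- **(I3)** $\langle z^i,z^{i+A+1};B/Q,f\rangle$, for each $z\in Z$, each $i\in\{0,1\}$ and each rule $f=Ay_z+\cdots$ of $\sigma z$;
- **(I4)** $\langle v,v;\theta-1,y_{\rm stop}\rangle$, for each vertex $v$.

The multiplier in (I1) and (I4) is $0$. Instruction loops need no registers or addresses of their own, because the copy loops will reproduce them. This is what keeps the construction finite.

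An *encoding* of $y$ is $H(y)$, possibly with duplicates of some data loops at vertices other than $o$. A duplicate has the same slot, address, code and shift as its original.

## V. Analysis

**Lemma 3 (Walks of weight close to one).** *In an encoding of a small state, every walk of weight in $(1-2\theta,1)$ contains exactly one instruction loop $(a_1,\dots,a_r)$. Its other edges are either*

1. *the $r$ copy loops with these addresses; or*
2. *the $r$ work edges with these addresses and exactly $A$ shuttles, where $A$ is the multiplier with address $a_3$.*

*Proof.* Each shift is at least half of code$/Q$, so the total code of the walk is less than $2Q$. The walk therefore has fewer than $16r$ work or copy edges and fewer than $2Q$ shuttles. Its total code differs from $Q$ by at most

$$Q\,(2\theta+16r\Lambda\theta+2Q\Lambda\theta^2)<1.$$

Hence the total code is exactly $Q$. In particular, the walk has at most one instruction loop and fewer than $8r$ work or copy edges.

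Add the codes of the work and copy edges modulo $B$, in base $\beta$. The sum in position $0$ is less than $8r^2<\beta-1$. The sum in each other position is less than $16rn<\beta$. There are no carries, and shuttles contribute nothing modulo $B$. Since $Q\equiv-1\pmod\beta$, an instruction loop must be present.

The remaining codes thus add up to $\sum_jg_{j,a_j}$. In position $j\ge1$, this number has the digit $n+a_j\in[n,2n)$. Each edge of slot $j$ contributes at least $n$ there. So the walk uses exactly one edge of slot $j$, and its address is $a_j$.

The digit in position $0$ is $r-1$. If slot 1 uses a copy loop, it supplies this whole digit, so every slot uses a copy loop. If slot 1 uses a work edge, each other slot must supply $1$, so every slot uses a work edge.

Finally, $\sum_j\mu_j=\sum_j\nu_j$. Comparing total codes gives no shuttles in the first case and $A$ shuttles in the second. ∎

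**Lemma 4 (Self-reproduction).** *Let $H$ encode $y=y^k$, and let $y'=y^{k+1}$. If $y_{\rm stop}=0$, then $\mathcal R(H)$ encodes $y'$ after each vertex $v$ is renamed $\sigma v$. If $y_{\rm stop}=\theta$, every shift of $\mathcal R(H)$ is positive.*

*Proof.* We examine all the walks permitted by Lemma 3.

An instruction loop of shift $p$ and its copy loops form a closed walk at $o$. Its weight is

$$p+(1-\theta)(1-p)=1+\theta(p-1).$$

By (3), it produces a loop at $o$ of shift $p$. Thus these walks reproduce exactly the instruction loops.

Now consider a walk with the work edges of $\langle u,v;c,f\rangle$. It visits $o$, so it can use shuttles only in a pair containing $u$ or $v$. In (I2) and (I3), all its $A$ shuttles therefore belong to the register $z$ named in $f$. In (I1) and (I4) it has none. Its weight is consequently $1+\theta(c-1)+f(y)$, and (3) gives the shift

$$c+f(y)/\theta.\tag{6}$$

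An edge is produced exactly when (6) lies in $(-1,1)$. We determine the endpoints case by case.

*(I1).* At least one of the two named vertices is $o$, and there are no shuttles. The walk goes from the first named vertex to the second. After renaming, it produces exactly the intended edge.

*(I2) and (I3).* Here $0<c<1$. A rule with $|f(y)/\theta|\ge2$ produces no edge. Every other rule of the register $a$ concerned gives the correct shift $c+y'_a$, and at least one such rule exists.

Suppose the walk uses the edges $z^i\to o$ and $o\to z^j$. If $z^i\to o$ comes first, the walk starts and ends in the pair of $z$, and its superscript changes by $A+j-i$. If $o\to z^j$ comes first, the walk starts and ends at $o$. This second order is possible exactly when $A+j-i$ is even.

In (I2), $A+j-i$ is even. Every walk is closed, and one is based at $o$. We obtain the intended data loop and at most some duplicates.

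In (I3), $A+j-i$ is odd. Every walk joins the two different vertices of the pair, and the two choices of $i$ supply both directions. After renaming, we obtain exactly the two shuttles of $\sigma z$.

*(I4).* Every walk is closed, and one is based at $v$. If $y_{\rm stop}=0$, then (6) equals $\theta-1$, and we obtain exactly the resets. If $y_{\rm stop}=\theta$, then (6) equals $\theta$, and no edge with nonpositive shift is produced. ∎

**Theorem 1 (Undecidability from degree three).** *If $[\mathbb K:\mathbb Q]\ge3$, loitering over $\mathbb K$ is $\Pi^0_1$-complete. This holds even when all edge times have the form (2) and the departure time is $1$.*

*Proof.* Given $M$, compute $H=H(y^0)$, whose shifts lie in $\mathbb K$.

Suppose $M$ never halts. By Lemma 4, every $\mathcal R^k(H)$ is normal. Applying Lemma 1(2) $k$ times gives a run of at least $k$ steps in $H$ from $(o,1)$. König's lemma gives an infinite run.

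Suppose $M$ halts, and let $k$ be the first time at which $y^k_{\rm stop}=\theta$. All shifts of $\mathcal R^{k+1}(H)$ are positive, so its runs have bounded length. By Lemma 1(3), the runs of $H$ have bounded length, uniformly over all starting configurations.

Non-halting of two-counter machines is $\Pi^0_1$-complete [16], and (2) completes the reduction. ∎

**Remark 1 (A fixed graph suffices).** The initial counter values affect only $y^0$. With a universal machine, the underlying graph is fixed and only its edge times vary.

**Remark 2 (Aperiodic loitering).** If $M$ never halts, the vehicle can loiter, but no run of $H$ repeats a vertex at the same phase. Indeed, a closed run contains a reset, and resets are never consecutive. By Lemma 1(1), it gives a nonempty closed run of at most half the length in $\mathcal R(H)$. This cannot be repeated indefinitely.

For low degree we use the following result. An infinite word is *effectively almost periodic* if its letters are computable and, for each finite word $u$, one can compute a number $R$ such that $u$ either occurs in every factor of length $R$ or never occurs after position $R$. By the theorems of Semënov and Büchi, given such a word and a monadic second-order sentence over $(\mathbb N,<)$ with predicates for its letters, one can decide whether the sentence holds [13, Theorem 3.1 and Section 1].

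**Theorem 2 (Decidability up to degree two).** *Loitering is decidable for real algebraic data whenever the period and the finite edge times span a rational vector space of dimension at most two. In particular, it is decidable over $\mathbb K$ if $[\mathbb K:\mathbb Q]\le2$. The same holds for the existence of a backward-infinite path ending at a given configuration.*

*Proof.* Scale so that $P=1$. Compute an irrational algebraic $\alpha$ and an integer $q\ge1$ such that all finite edge times lie in $\mathbb Z\alpha+\frac1q\mathbb Z$. Modulo $1$, a path through time $t_0$ visits only times

$$t_0\pm m\alpha+j/q,\qquad m\in\mathbb N,\quad0\le j<q.$$

Form the word whose $m$th letter lists all edge times at these $2q$ instants.

This word is effectively almost periodic. A finite word $u$ occurs at position $m$ exactly when $m\alpha\bmod1$ lies in a computable finite union of arcs and points with algebraic endpoints. If the union contains an open arc, finitely many translates of that arc by $0,-\alpha,-2\alpha,\dots$ cover the circle. Searching for such a cover bounds the gaps between occurrences. Otherwise the union is finite. For each of its points $x$, the condition $m\alpha-x\in\mathbb Z$ has at most one solution, which rational linear algebra finds.

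Represent a set of configurations by finitely many subsets of $\mathbb N$, indexed by the state, $j$ and the sign. Transitions change $m$ by bounded amounts and are determined by the letters. An infinite path exists exactly when some set contains the given configuration and a successor of each of its members. This is a monadic second-order sentence. For backward paths, replace successors by predecessors. ∎

## VI. Optimal Planning Over Periodic Graphs

### A. Iteration from the infinite start

Unlike loitering, reaching a goal does not depend on the arithmetic of the data.

**Theorem 3 (Finite convergence).** *For every periodic graph with real data, iteration (1) from the infinite start converges to $T^*$. There is an optimal policy with finitely many pieces per period. For algebraic data, both are computable.*

*Proof.* Let $W_k$ be the set of configurations that can reach a goal in at most $k$ transitions, and let $W=\bigcup_kW_k$. We first show that $W=W_k$ for some $k$.

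A *germ* is a triple $(s,t,+)$ or $(s,t,-)$. Its *$\varepsilon$-neighbourhood* is the interval $(t,t+\varepsilon]$ or $(t-\varepsilon,t]$ at state $s$, respectively. A germ is *winning* if some neighbourhood lies in a single $W_k$. It is *losing* if some neighbourhood misses $W$, and *mixed* otherwise.

*Step 1: intervals of a fixed length.* Consider the end germs $(s,a,+)$ and $(s,b,-)$ of the pieces $(a,b]$ of edges leaving $s$. There are finitely many modulo $P$. Choose $\delta>0$ so that each winning one has its $\delta$-neighbourhood in a single $W_k$.

We claim that every point of $W$ lies in an interval $(t,t+\delta]$ contained in a single $W_k$. This is clear at goals. Inductively, suppose a transition from $(s,x)$ uses a piece $I$ with edge time $c$ and arrives in such an interval $J$. Then $I\cap(J-c)$ contains $x$ and lies in a single $W_k$. Either it equals $J-c$, or it is a neighbourhood of length at most $\delta$ of an end germ of $I$. In the latter case that germ is winning, and its $\delta$-neighbourhood contains $x$.

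*Step 2: finitely many mixed germs.* Suppose $(s,t,+)$ is mixed. Points of $W$ approach $t$ from above. The left ends of their intervals from Step 1 exceed $t$, since the germ is not winning, and so they tend to $t$. Every germ $(s,t',+)$ with $t<t'<t+\delta$ is then winning. Likewise, if $(s,t,-)$ is mixed, every $(s,t',-)$ with $t-\delta<t'<t$ is winning. Mixed germs with the same state and sign are thus at least $\delta$ apart.

*Step 3: no mixed germs.* An edge that is open near a mixed germ translates it to a germ that is not winning. By Step 2, we can choose one $\varepsilon$ with two properties. All edge times are constant on the $\varepsilon$-neighbourhoods of mixed germs, and the $\varepsilon$-neighbourhoods of their losing images miss $W$.

Translations preserve lengths. Hence a path that starts in the $\varepsilon$-neighbourhood of a mixed germ and stays in $W$ also stays in such neighbourhoods. It never reaches a goal, where all germs are winning. But the neighbourhood of a mixed germ contains a point of $W$, and a path from that point to a goal stays in $W$. So no germ is mixed.

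Every configuration now has a two-sided neighbourhood on which $W$ agrees with some $W_k$. Compactness of $S\times\mathbb R/P\mathbb Z$ gives $W=W_k$ for one $k$.

Let $c_{\min}$ and $c_{\max}$ be the extreme finite edge times. On $W$ we have $T^*\le kc_{\max}$, so optimal paths use at most $kc_{\max}/c_{\min}$ transitions. From the infinite start, $T^m$ is the least time to reach a goal in at most $m$ transitions. It therefore equals $T^*$ for all large $m$.

Each round of (1) preserves finitely many half-open pieces per period, and can be carried out exactly for algebraic data. Choosing the first minimising edge in (1) gives the policy. ∎

### B. Iteration from the zero start

**Theorem 4 (Deciding convergence).** *Problem 2 is decidable over $\mathbb K$ if and only if $[\mathbb K:\mathbb Q]\le2$.*

*Proof.* From the zero start, $T^k$ is the least duration of a path that either makes $k$ transitions or reaches a goal sooner. By Theorem 3, $T^*$ is bounded on $W$. Hence $T^k=T^*$ throughout $W$ once $kc_{\min}$ exceeds that bound.

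Outside $W$ we have $T^k\ge kc_{\min}$, and $T^k$ is finite exactly where a path of $k$ transitions starts. Consequently, the iteration converges if and only if the paths starting outside $W$ have bounded length.

Suppose the degree is at least three. Take the graph of Theorem 1, and add a separate initial state joined to a new goal by an edge that is always open. The original states lie outside $W$. By the proof of Theorem 1, the iteration converges exactly when $M$ halts.

Suppose the degree is at most two. Compute $W$ by Theorem 3, and close all edges at configurations in $W$. We must decide whether the resulting periodic graph has arbitrarily long paths. Any nonempty finite path can be translated forward in time until one of its departures is at the right end $b$ of a piece. There are finitely many such configurations $(s,b)$ modulo $P$. By König's lemma, path lengths are unbounded exactly when one of them starts an infinite path or ends a backward-infinite path. Theorem 2 decides both conditions. ∎

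## VII. Conclusion and Future Work

For piecewise-constant edge times with one period and possible closures, loitering is decidable exactly over number fields of degree at most two. The same is true of convergence of value iteration from the zero start. When the algorithm of [1] is applied to a periodic forecast, starting it from infinity guarantees convergence, although our proof gives no bound on the number of rounds.

The undecidability results concern exact algebraic data, and we have not shown that the graphs constructed here arise as roadmaps of a physical flow. Another open case is that of edge times in a given three-dimensional rational space that is not a field, such as the span of the cubic-grid lengths $1,\sqrt2,\sqrt3$.
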